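# When Computationally Calibrated Predictions Beat Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration has been proposed as a substitute for Bayesian reasoning in persuasion: a sender publishes a prediction, and receivers follow it because it passes their tests of bias. With one receiver, perfect decision calibration holds the sender to the Bayesian persuasion value. We ask whether, with many receivers, calibration against *all* polynomial-size circuits does the same. For efficiently described games with affine receiver utilities, we determine exactly when it fails. A polynomial-time sender can beat the Bayesian value in some family of games if and only if one-way functions exist. A computationally unbounded sender can do so, at infinitely many sizes, if and only if $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

In both cases, if any advantage exists, then an almost total one exists in a majority election. The state is a vector of independent fair coins, and each voter cares about at most two coins. The sender wins with probability at least $1-2^{-n}$, and voters have strict, inverse-polynomial incentives. Against Bayesian voters, every public scheme wins with probability at most $2^{-n}$. We also show that approximating the Bayesian value, with inverse-polynomial slack in incentives, is $\mathsf{PSPACE}$-complete, even for these elections.

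## 1 Introduction

In Bayesian persuasion [Kamenica and Gentzkow, 2011], an informed sender commits to a rule for releasing information, and receivers act on their posterior beliefs. The theory tells the sender how to exert influence. It also tells the receivers how much they can be influenced, since no rule achieves more than the Bayesian value. Both conclusions presume that receivers can compute posteriors, which is doubtful when the state has many dimensions.

Tang, Zhang, Fang, and Wu [2025] proposed a model that avoids this presumption. In *persuasive prediction*, the sender publishes a prediction of an outcome vector to a population of receivers. The prediction must be *decision calibrated*, meaning unbiased on each event that a given receiver takes a given action. For a single receiver, they show that a perfectly decision-calibrated predictor can be converted into a Bayesian signaling scheme of equal value. A short list of statistical tests therefore disciplines the sender as well as Bayesian reasoning does.

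**Credibility for a population.** Their comparison with the Bayesian benchmark stops at one receiver. A population of $N$ receivers has exponentially many action profiles, and each receiver may learn something from what the others are told. The natural remedy is to add tests, up to every test of bias that can be computed in polynomial time. A prediction that passes them all is one that no efficient receiver can noticeably improve upon. *Does such a prediction hold the sender to the Bayesian value? If not, how much more can the sender obtain, and what makes it possible?*

### 1.1 Our Results and Techniques

Call a predictor *computationally calibrated* if its error has negligible correlation with every polynomial-size circuit applied to the prediction. We consider games whose data distribution and utilities are efficiently computable. A predictor *beats the benchmark* if it noticeably outperforms every public signaling scheme, even when Bayesian receivers tolerate some inverse-polynomial regret.

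**Efficient senders and one-way functions.** A polynomial-time, computationally calibrated predictor beats the benchmark in some family of games if and only if one-way functions exist (Theorem 4.1). When they exist, the gap can be $1-2^{-n}$ against $2^{-n}$, in a majority election over independent fair coins. Each voter cares about at most two coins. The prior, the utilities and the sender's algorithm are public, and there are no keys or private channels.

The sender pools the true state with a pseudorandom one. This alone gains nothing noticeable, because an efficient utility function cannot tell the result from honest pooling. So the sender also proves, in zero knowledge, that the pool has a pseudorandom member. The proof needs no setup. A calibrated prediction of fair coins can open some coins truthfully and keep the others closed, which is precisely the *hidden-bits model* of Feige, Lapidot, and Shamir [1999].

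**Unbounded senders and polynomial space.** A sender may have far more computing power than its audience. Such a sender can beat the benchmark, in some family and at infinitely many sizes, if and only if $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$ (Theorem 5.1). The same near-total gap then arises in elections. One direction encodes an interactive proof as a system of pools. The other computes profitable deviations by running no-regret dynamics in polynomial space.

**The complexity of the Bayesian benchmark.** The same tools show that the benchmark is $\mathsf{PSPACE}$-complete to approximate with inverse-polynomial slack in incentives. Hardness holds for elections over fair coins (Theorem 5.2).

**Scope.** These are worst-case statements, and the elections are built for the purpose. Their incentive margins are inverse polynomial rather than constant. The tests we allow are tests of bias, which are the ones a receiver with affine utility can profit from. In our elections, the sender's victory is itself public evidence that the prediction is miscalibrated. Yet no efficient voter can find the direction of the error.

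### 1.2 Related Work

The closest work is Tang et al. [2025], whose model we use. It builds on decision calibration [Zhao et al., 2021]. Jain and Perchet [2024] relate online calibration to persuasion, and Feng and Tang [2025] optimize predictions of a binary outcome under a budget on calibration error. Calibration against a class of efficient tests comes from multicalibration and outcome indistinguishability [Hébert-Johnson et al., 2018; Dwork et al., 2021]. Gopalan, Hu, and Rothblum [2024] study which multiclass notions can be audited efficiently. Our question is how much utility such tests leave to a strategic forecaster.

For one receiver, Dughmi and Xu [2016] obtain nearly optimal, nearly persuasive schemes in polynomial time from samples of the prior. With many receivers and an explicitly listed prior, public persuasion is NP-hard to approximate [Dughmi and Xu, 2017]. This includes the voting model of Alonso and Câmara [2016], as shown by Castiglioni, Celli, and Gatti [2020]. Theorem 5.2 concerns succinct priors, and its hardness needs only the uniform one.

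Cryptography has been used to implement classical solution concepts. Dodis, Halevi, and Rabin [2000] remove the mediator from correlated equilibrium. Azar [2026] shows that a form of certified commitment in persuasion is equivalent to secure two-party computation. We take commitment as given, and computational hardness changes the sender's value.

Several of our tools are borrowed. Hsiao, Lu, and Reyzin [2007] combined a pseudorandom generator with a non-interactive zero-knowledge proof to separate two notions of computational entropy. Our upper bounds are price certificates in the sense of Dworczak and Martini [2019]. Section 5 parallels the characterization of $\mathsf{PSPACE}$ by no-signaling proofs [Ito, Kobayashi, and Matsumoto, 2009; Ito, 2010].

## 2 Model and Preliminaries

**Games and Predictors.** A game has a distribution $\mathcal D$ of pairs $(X,Y)$ with $Y\in[-1,1]^d$, and $N$ receivers. Receiver $i$ has a set $\mathcal A_i$ of $m$ actions and a utility $v_i(a,y)\in[0,1]$ that is affine in $y\in[-1,1]^d$. The sender has a utility $u(\boldsymbol a,y)\in[0,1]$, where $\boldsymbol a\in\mathcal A=\prod_i\mathcal A_i$.

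A game is described by a circuit that samples $\mathcal D$ from fair bits, a circuit for $u$, and the coefficients of the $v_i$. All numbers are rational. A family of games indexed by $n$ is *efficient* if its descriptions can be produced in time $\mathrm{poly}(n)$.

A predictor $f$ is a randomized map from $X$ to a prediction $P\in[-1,1]^d$ with $\mathrm{poly}(n)$ bits. It is *efficient* if it runs in probabilistic polynomial time. Let $b_i(P)$ maximize $v_i(\cdot,P)$, with ties broken in a fixed order, and let $b(P)$ be the resulting profile. The sender obtains $U(f)=\mathbb E[u(b(P),Y)]$. The predictor has *margin* $\beta\ge0$ if $v_i(b_i(P),P)\ge v_i(a,P)+\beta$ always holds for all $i$ and $a\ne b_i(P)$.

**Computational Calibration.** Let $I$ be an infinite set of sizes. A function is *negligible on $I$* if it is $o(n^{-c})$ along $I$ for every $c$. When $I$ is omitted, it is the set of all sizes.

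**Definition 2.1 (Computational Calibration).** A predictor is *computationally calibrated on $I$* if, for every polynomial $s$,
$$
\max_{j\in[d]}\ \max_{C}\ \bigl|\mathbb E[(Y_j-P_j)\,C(P)]\bigr|
$$
is negligible on $I$. Here $C$ ranges over circuits of size at most $s(n)$ with values in $[-1,1]$. The predictor is *exactly calibrated* if $\mathbb E[Y\mid P]=P$.

Decision calibration uses only the tests $C(P)=\mathbf 1[b_i(P)=a]$. Computational calibration protects against all efficient deviations.

**Lemma 2.1 (No Efficient Deviation).** Let $f$ be computationally calibrated on $I$ for an efficient family, with margin $\beta\geq 0$. Fix a polynomial $s$. Uniformly over receivers $i$ and circuits $\phi$ of size at most $s(n)$ that map predictions to actions,
$$
\mathbb E\bigl[v_i(\phi(P),Y)-v_i(b_i(P),Y)\bigr]\le \mathrm{negl}(n)-\beta\Pr[\phi(P)\ne b_i(P)]\qquad(n\in I).
$$

The lemma also covers a polynomial-time learner who has seen predictions and outcomes from earlier independent rounds, since we can fix that history and then average over it. If $\beta>0$ and the learner's expected payoff is at most $\delta$ below that of following the prediction, then it deviates with probability at most $(\delta+\mathrm{negl}(n))/\beta$.

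**Bayesian Benchmark.** A public scheme $\pi$ maps $X$ to a random profile $\boldsymbol a$, which all receivers see. Write $U(\pi)=\mathbb E[u(\boldsymbol a,Y)]$. For any function $\phi:\mathcal A\to\mathcal A_i$, let
$$
\mathrm{Reg}_i(\pi,\phi)=\mathbb E\bigl[v_i(\phi(\boldsymbol a),Y)-v_i(a_i,Y)\bigr].
$$
The scheme is *$\epsilon$-persuasive* if all these quantities are at most $\epsilon$. Let $\mathrm{BayesOPT}_\epsilon$ be the largest utility of such a scheme, with no limit on its complexity. By the revelation principle, $\mathrm{BayesOPT}_0$ is the usual value of public Bayesian persuasion. Every exactly calibrated predictor induces a $0$-persuasive scheme.

**Definition 2.2.** A predictor *beats the benchmark on $I$* if there is a positive integer polynomial $q$ such that, for all large $n\in I$,
$$
U(f)\ge \mathrm{BayesOPT}_{1/q(n)}+1/q(n).
$$

The slack excludes gains that come only from moving a prediction a negligible distance across a tie. If $|\mathcal A|$ is polynomial, as with one receiver, then every $\phi$ has a small circuit. By Lemma 2.1, no computationally calibrated predictor then beats the benchmark.

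**Elections.** Our separations use a restricted kind of game.

**Definition 2.3.** In an *election*, $X=Y$ is uniform on $\{\pm1\}^d$. Each receiver votes yes or no, and its utility depends on at most two coordinates of $Y$. The sender gets $1$ if at least half vote yes, and $0$ otherwise. A predictor *overturns* a family of elections if, for all large $n$, it has margin $1/\mathrm{poly}(n)$ and
$$
U(f)\ge1-2^{-n},\qquad \mathrm{BayesOPT}_\epsilon\le2^{-n}+\mathrm{poly}(n)\,\epsilon\quad\text{for all }\epsilon\ge0 .
$$

A predictor that overturns a family clearly beats the benchmark.

## 3 From Menus to Elections

In this section, we reduce the construction of elections to a simpler design problem. The reduction also amplifies any inverse-polynomial gap.

**Definition 3.1 (Menu).** A *menu* on $d_0$ coins is a circuit that maps each message $\mu$ to a *claim* $p(\mu)\in Q^{d_0}$ and a *reward* $r(\mu)\in\{0,\dots,R\}$. Here $R\ge1$, and $Q\subset[-1,1]$ is an explicitly listed set of rationals. Malformed messages have claim and reward zero.

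A *strategy* is a randomized map from a uniform $y\in\{\pm1\}^{d_0}$ to a message. It is exactly calibrated if $\mathbb E[y\mid\mu]=p(\mu)$. It is computationally calibrated if Definition 2.1 holds for the expressions $\mathbb E[(y_j-p_j(\mu))C(\mu)]$, in which the test sees the whole message.

**Definition 3.2 (Price).** A *$B$-price* for a menu is a function $\psi:\{\pm1\}^{d_0}\to[0,B]$ such that, for every message $\mu$ and every distribution $\nu$ on $\{\pm1\}^{d_0}$ with mean $\bar y$,
$$
\mathbb E_\nu[\psi]\ \ge\ r(\mu)-B\,\|\bar y-p(\mu)\|_1. \tag{1}
$$

A price need not be efficiently computable. Its average $\mathbb E\psi$ under the uniform distribution bounds the expected reward of every exactly calibrated strategy.

**Lemma 3.1 (Reduction to Elections).** Take a menu, positive integers $B$, $n$, $1/\gamma$, and a rational $\theta\in[0,R]$. In time polynomial in the input length and in $R,B,n,1/\gamma$, one can construct an election with the following properties, where $\mathrm{poly}$ denotes a polynomial in the same quantities.

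1. If the menu has a $B$-price with $\mathbb E\psi\le\theta-\gamma$, then $\mathrm{BayesOPT}_\epsilon\le2^{-n}+\mathrm{poly}\cdot\epsilon$ for all $\epsilon\geq 0$.
2. Every strategy with $\mathbb E\,r(\mu)\ge\theta+\gamma$ yields a predictor with utility at least $1-2^{-n}$ and margin $1/\mathrm{poly}$. The predictor is exactly calibrated if the strategy is. For families of inputs generated in time $\mathrm{poly}(n)$, with $R,B,1/\gamma\le\mathrm{poly}(n)$, it also inherits efficiency and computational calibration on $I$.

The sender writes the wire values of the menu circuit into small, exactly calibrated predictions about auxiliary coins. Voters check the gates and the claim, so that the number of yes votes is a constant plus the reward. The election consists of many independent copies. A Bayesian sender may correlate its signals across copies, but the total price still concentrates. Appendix A gives the proof.

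## 4 Beating the Bayesian Benchmark with an Efficient Sender

We now characterize the power of polynomial-time senders. Throughout, one-way functions and pseudorandom generators are secure against polynomial-size circuits at all large input lengths.

**Theorem 4.1.** The following are equivalent.

1. One-way functions exist.
2. Some efficient, computationally calibrated predictor beats the benchmark in an efficient family of games.
3. Some efficient, computationally calibrated predictor overturns an efficient family of elections.

**Cryptographic Tools.** We use three published results.

**Fact 4.1** [Håstad et al., 1999]. If one-way functions exist, there is a pseudorandom generator $G:\{0,1\}^n\to\{\pm1\}^L$ with $L=256n$.

**Fact 4.2** [Feige et al., 1999; see Goldreich, 2001, Section 4.10]. Unconditionally, every NP language has a proof system of the following form, with running times polynomial in the statement length and a parameter $k$. The prover gets a statement $s$, a witness, and a uniform string $\xi\in\{\pm1\}^D$ of polynomial length. It outputs a set $J\subseteq[D]$ and a string $\Pi$. A deterministic verifier reads only $(s,J,\xi_J,\Pi)$.

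- The verifier always accepts the honest prover.
- For each false $s$, the probability over $\xi$ that some $(J,\Pi)$ is accepted is at most $2^{-k}$.
- For each true $s$ and each witness, a simulator given only $s$ samples $(J,\xi_J,\Pi)$ up to statistical distance negligible in $k$.

**Fact 4.3** [Impagliazzo and Luby, 1989]. Let $F_n$ be a polynomial-time function of a uniform string $\rho$ of length $\mathrm{poly}(n)$, and let $\delta(n)$ be inverse polynomial. Suppose that for every family of randomized polynomial-size circuits $A$ and all large $n$, the pairs $(\rho,F_n(\rho))$ and $(A(F_n(\rho)),F_n(\rho))$ have statistical distance greater than $\delta(n)$. Then one-way functions exist.

**The Menu.** Call a statement $s\in\{-1,0,1\}^L$ *true* if some seed $\kappa$ satisfies $s_j\in\{0,G(\kappa)_j\}$ for all $j$. Apply Fact 4.2 to this language with $k=2L+n$. The coins are
$$
y=(x,\xi^1,\xi^2)\in\{\pm1\}^{L+2D},
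$$
and the hidden string is given by $\xi_i=\xi^1_i\xi^2_i$.

A message contains $s$, $J$, $\Pi$, and values for the *opened* pairs $(\xi_i^1,\xi_i^2)$ with $i\in J$. Its claim is $s$ on $x$, the stated values on the opened pairs, and $0$ elsewhere. Its reward is $1$ if $s$ has at least $L/4$ nonzero entries and the verifier accepts on the products of the stated pairs. Otherwise its reward is $0$.

**The Strategy.** The sender draws a fresh seed $\kappa$ and sets
$$
s=\tfrac12\bigl(x+G(\kappa)\bigr).
$$
It runs the prover on $\xi$ with witness $\kappa$, and opens the pairs in $J$ truthfully.

**Lemma 4.1.** This menu has an $8$-price with $\mathbb E\psi\le8\cdot2^{-n}$. The strategy is efficient and computationally calibrated, and its expected reward is at least $1-e^{-L/8}$.

Together with Lemma 3.1, this gives the elections. For the converse, a receiver who could invert the sender's algorithm could sample from the posterior and act as a Bayesian. Full proofs are in Appendix B.

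The resulting predictor is a uniform mixture of $2^{\mathrm{poly}(n)}$ deterministic predictors. It therefore lies within the finite-class model of Tang et al. [2025].

## 5 Beating the Bayesian Benchmark with an Unbounded Sender

In this section, the game and the receivers remain efficient, while the predictor may be arbitrarily hard to compute.

**Theorem 5.1.** The following are equivalent.

1. $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.
2. For some infinite $I$, a predictor that is computationally calibrated on $I$ beats the benchmark on $I$ in an efficient family of games.
3. For some infinite $I$, a predictor that is computationally calibrated on $I$ overturns an efficient family of elections.

**Theorem 5.2.** Given a game and a positive integer $1/\epsilon$ in unary, it is $\mathsf{PSPACE}$-complete to distinguish $\mathrm{BayesOPT}_0\ge2/3$ from $\mathrm{BayesOPT}_\epsilon\le1/3$. Hardness holds for elections. Given an election and $n$ in unary, it is also $\mathsf{PSPACE}$-hard to distinguish $\mathrm{BayesOPT}_0\ge1-2^{-n}$ from $\mathrm{BayesOPT}_0\le2^{-n}$.

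We describe the ingredients here and give the proofs in Appendix C.

**Interactive Proofs.** We need the protocol of Shamir [1992] and Shen [1992] in a form where each message has only polynomially many possible values.

**Lemma 5.1.** Let $\chi$ be a $\{0,1\}$-valued function in $\mathsf{PSPACE}$. For inputs $\zeta$ of length $n$, there are $T=\mathrm{poly}(n)$, a field $\mathbb F$ of characteristic two with $12T\le|\mathbb F|<24T$, and a polynomial-time predicate $V(\zeta,h,\rho,\boldsymbol g)$. Here $h\in\{0,1\}$, $\rho\in\mathbb F^T$, and $\boldsymbol g=(g_1,\dots,g_T)$ lists univariate polynomials of degree at most $3$. There are also *honest* polynomials $g_t^*$ of degree at most $3$, depending only on $\zeta,\rho_1,\dots,\rho_{t-1}$, such that:

1. $V(\zeta,\chi(\zeta),\rho,\boldsymbol g^*)$ accepts for every $\rho$.
2. If $V(\zeta,h,\rho,\boldsymbol g)$ accepts and $h\ne\chi(\zeta)$, then some $t$ has $g_t\ne g_t^*$ and $g_t(\rho_t)=g_t^*(\rho_t)$.

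**The Menu.** Write $\rho$ as $\ell=T\log_2|\mathbb F|$ bits, and let $t(i)$ be the round containing bit $i$. Let $K$ be the least power of two with $K\ge\ell|\mathbb F|^4+3$. The coins are $x=(\zeta,\rho)$ and a further string $w\in\{\pm1\}^{K-1}$. Let $x^i$ denote $x$ with bit $i$ of $\rho$ flipped.

The Hamming code partitions $\{\pm1\}^{K-1}$ into balls of radius one. So $w$ determines a codeword $c$ and a *label* $\lambda$, which is $0$ if $w=c$ and is otherwise the position where they differ. We write a state as $(x,c,\lambda)$; these three parts are independent and uniform. Among the nonzero labels, reserve one label $(i,g)$ for each $i\in[\ell]$ and each polynomial $g$ of degree at most $3$, and two labels $\langle0\rangle,\langle1\rangle$. The rest are *spare*.

A message is the canonical name of one of the following sets of states, called *pools*. Its claim is the centroid of the pool. We will later multiply all rewards by $4(\ell+1)$ to make them integers.

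| Pool | States | Reward |
|---|---|---|
| Center | $(x,c,0)$ | $4$ |
| Spare | $(x,c,\lambda)$, for one spare $\lambda$ | $1$ |
| Edge | $(x,c,(i,g))$ and $(x^i,c,(i,g))$ | $1$ |
| Proof, if $V(\zeta,h,\rho,\boldsymbol g)$ accepts | $(x,c,\langle h\rangle)$ and $(x,c,(i,g_{t(i)}))$ for all $i\in[\ell]$ | $1+\frac{3}{4(\ell+1)}$ |
| Guess | $(x,c,\langle0\rangle)$ and $(x,c,\langle1\rangle)$ | $\frac32$ |

**The Strategy.** On label $0$ or a spare label, the sender names the singleton pool. On $(i,g)$ with $g\ne g^*_{t(i)}$, it names the edge. On $(i,g^*_{t(i)})$ or $\langle\chi(\zeta)\rangle$, it names the honest proof pool. On $\langle1-\chi(\zeta)\rangle$, it names the guess pool.

A Bayesian sender must divide the state labeled $\langle\chi(\zeta)\rangle$ between the proof pool and the guess pool. This strategy gives all of it to the proof pool and still uses the guess pool. Locating the resulting bias requires predicting $\chi(\zeta)$.

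**Lemma 5.2.** Before rescaling, the menu has a $4$-price with $\mathbb E\psi=1+4/K$, and the strategy has expected reward $1+17/(4K)$. The strategy is computationally calibrated on $I$ if polynomial-size circuits have correlation with $(-1)^{\chi(\zeta)}$, for uniform $\zeta$, that is negligible on $I$.

**No-Regret Dynamics in Polynomial Space.** For the converse, we use best-response versus no-regret dynamics [Freund and Schapire, 1996], as Tang et al. [2025] do. Here the roles are exchanged: the sender runs Hedge and the receivers best respond.

**Lemma 5.3.** Given a game and a positive integer $1/\epsilon$ in unary, there are an $\epsilon$-persuasive scheme $\bar\pi$, a polynomially bounded $T$, and functions $\phi_{t,i}:\mathcal A\to\mathcal A_i$ such that every scheme $\pi$ satisfies
$$
U(\pi)\le U(\bar\pi)+\frac\epsilon4+\frac{2}{\epsilon T}\sum_{t=1}^T\sum_{i=1}^N\mathrm{Reg}_i(\pi,\phi_{t,i}). \tag{2}
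$$
In polynomial space, one can evaluate the $\phi_{t,i}$ and approximate $U(\bar\pi)$ to polynomially many bits.

## A Missing Proofs in Sections 2 and 3

**Proof of Lemma 2.1.** Let $w_{a,j}\in[-1,1]$ be the coefficient of $y_j$ in $v_i(a,y)$. Then
$$
\mathbb E[v_i(\phi(P),Y)-v_i(\phi(P),P)]=\sum_{j=1}^d\mathbb E[(Y_j-P_j)\,w_{\phi(P),j}].
$$
This is negligible on $I$, uniformly in $i$ and $\phi$. The same holds with $b_i$ in place of $\phi$. Finally, $v_i(\phi(P),P)-v_i(b_i(P),P)\le-\beta\,\mathbf 1[\phi(P)\ne b_i(P)]$. ∎

**Proof of Lemma 3.1.**

*Step 1: one block.* Extend the menu circuit with wires $e_{j,q}$ indicating $p_j(\mu)=q$, and wires $o_1,\dots,o_R$ with $o_l$ indicating $r(\mu)\ge l$. Express the circuit with AND gates whose inputs are wires or negated wires. Add unused inputs so that the number $M$ of wires is a power of two. Let $\omega(\mu)\in\{\pm1\}^M$ list the wire values, with $+1$ meaning true.

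A *block* has $d_0$ main coins $y$ and $M$ auxiliary coins $y'$. Put $\alpha=\gamma/(8d_0B)\le1/8$ and $z=y'/\tau$, where $\tau$ is chosen below. For a negated wire, write $z_{\neg a}=-z_a$.

Each voter has an affine *score* $\sigma(y,y')$. Its utility is $\frac12+\sigma/(2S)$ for yes and $\frac12$ for no, where $S=4+2/\tau$ bounds all scores in absolute value. The voters are as follows.

- **Reward voters.** For each $l\in[R]$, one voter has score $z_{o_l}$.
- **Gate voters.** For a gate $c=a\wedge a'$, use a standard Max-2SAT gadget with six clauses: $(c)$, $(\neg a\vee\neg a')$, and two copies each of $(\neg c\vee a)$ and $(\neg c\vee a')$. Five clauses hold when the gate is correct, and at most four hold otherwise. Each clause gets $R$ voters. The score is $z_c$ for the unit clause and $1+z_l+z_{l'}$ for a clause $(l\vee l')$.
- **Claim voters.** For each $j\in[d_0]$, $q\in Q$ and choice of sign, $R$ voters have score $\alpha+1-z_{e_{j,q}}\pm(y_j-q)$.
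- **Rounding voters.** Let $N_1$ be the number of voters so far. For each wire $a$, each of the following four scores gets $N_1$ voters:
$$
z_a-1+\alpha,\qquad -z_a-1+\alpha,\qquad 1+\alpha-z_a,\qquad 1+\alpha+z_a .
$$

Every score involves at most two coins. Let $N_0$ be the number of voters in a block, which does not depend on $\tau$, and set
$$
H=3MN_1+5R\cdot\#\text{gates}+2Rd_0|Q|.
$$
Let $\eta\le1/4$ be the largest power of two that is at most $\gamma/N_0$, and set $\tau=\eta/(M(2-\eta))$.

*Step 2: a bound for one block.* Let $\psi$ be a $B$-price, and let $\nu$ be any distribution on the block's coins. Evaluate all scores, and $z$, at the mean of $\nu$. Call a voter *willing* if its score is at least $-\alpha$. We claim that
$$
\#\{\text{willing voters}\}\le H+\mathbb E_\nu[\psi]+\gamma/2. \tag{3}
$$

For each wire, the first two rounding scores cannot both be at least $-\alpha$. So at most three of its four groups are willing. If some wire has at most two willing groups, the total is at most $(3M-1)N_1+N_1\le H$.

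Otherwise, $z$ is within $2\alpha$ of some $\omega\in\{\pm1\}^M$ in every coordinate. A gate or reward voter whose clause or wire is false under $\omega$ then has score at most $-1+4\alpha<-\alpha$. If $\omega$ violates a gate, or if some claim voter is unwilling, the total is at most $(H-R)+R=H$.

In the remaining case, $\omega=\omega(\mu)$ for a message $\mu$, and the total is at most $H+r(\mu)$. The claim voters with $q=p_j(\mu)$ give $|\bar y_j-p_j(\mu)|\le4\alpha$ for every $j$. By (1), $r(\mu)\le\mathbb E_\nu[\psi]+4\alpha d_0B$. This proves (3).

*Step 3: the election.* Take $k$ independent blocks, where $k$ is polynomial and large enough that
$$
\frac{4B}\gamma e^{-k\gamma^2/(8B^2)}\le2^{-n}\qquad\text{and}\qquad e^{-k\gamma^2/(2N_0^2)}\le2^{-n}.
$$
Let $W=\lceil k(H+\theta)\rceil$. Add $kN_0$ voters with constant score $1$ and $2W$ voters with constant score $-1$. Half of the electorate is then $kN_0+W$ voters.

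*Step 4: proof of part 1.* Fix an $\epsilon$-persuasive scheme, and evaluate willingness at $\mathbb E[Y\mid\boldsymbol a]$. A voter can switch to no whenever it is told yes while unwilling. This gains at least $\alpha/(2S)$ on that event. So the probability that any unwilling voter is told yes is at most $2SN\epsilon/\alpha$.

Let $E$ be the event that the sender wins and no unwilling voter is told yes. It is determined by $\boldsymbol a$, and it requires at least $W$ willing voters in the blocks. Let $\Psi$ be the sum of $\psi$ over the blocks. Applying (3) to the posterior of each block gives
$$
\mathbb E[\Psi\mid\boldsymbol a]\ge k(\theta-\gamma/2)\quad\text{on }E.
$$
Under the prior, $\Psi$ is a sum of $k$ independent variables in $[0,B]$, with $0\le \mathbb E\Psi\le k(\theta-\gamma)$. By Hoeffding's inequality,
$$
\frac{k\gamma}4\Pr[E]\le\mathbb E\bigl[(\Psi-k(\theta-3\gamma/4))_+\bigr]\le kB\,e^{-k\gamma^2/(8B^2)}.
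$$
Hence the sender wins with probability at most $2^{-n}+2SN\epsilon/\alpha$.

*Step 5: proof of part 2.* Treat the blocks independently. In each, run the strategy on $y$ to get $\mu$, and put $\omega=\omega(\mu)$. With probability $\eta$, choose a uniform wire $a$ and *flag* the block if $y'_a\ne\omega_a$. Given $(y,\mu)$, the flag has probability $\eta/2$, and $\mathbb E[y'\mathbf 1_{\mathrm{flag}}\mid y,\mu]=-\eta\omega/(2M)$. Therefore
$$
\mathbb E[y'\mid y,\mu,\text{flag}]=-\omega/M,\qquad \mathbb E[y'\mid y,\mu,\text{no flag}]=\tau\omega .
$$
Predict $p(\mu)$ on the main coins and the appropriate one of these two vectors on the auxiliary coins. This is efficient if the strategy is.

In an unflagged block, $z=\omega$, and exactly $H+r(\mu)$ voters have positive score. In a flagged block, $z=-\omega(2-\eta)/\eta$, where $(2-\eta)/\eta\ge7$. In both cases, every score in Step 1 has absolute value at least $\alpha$. So the margin is at least $\alpha/(2S)$.

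The expected number of yes votes in a block is at least $H+\mathbb E\,r(\mu)-\eta N_0/2\ge H+\theta+\gamma/2$. By Hoeffding's inequality, the blocks supply at least $W$ yes votes except with probability $e^{-k\gamma^2/(2N_0^2)}\le2^{-n}$.

It remains to check calibration. The auxiliary predictions are exact conditional means given all messages and flags. For a main coordinate, the block's flag and all other blocks are independent of that block's $(y,\mu)$. Fixing them turns a test of the whole prediction into a test of $\mu$, with polynomial overhead. So both exact and computational calibration are inherited. ∎

## B Missing Proofs in Section 4

**Proof of Lemma 4.1.**

*The price.* Call $\xi$ *bad* if some false statement has a proof that is accepted on $\xi$. There are $3^L$ statements, so $\Pr[\xi\text{ is bad}]\le3^L2^{-2L-n}\le2^{-n}$. Define
$$
\psi(y)=\mathbf 1[\xi\text{ is bad}]+8\Bigl(\max_\kappa\frac{\langle G(\kappa),x\rangle}{L}-\frac18\Bigr)_+\in[0,8].
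$$
Hoeffding's inequality and a union bound over seeds give
$$
\mathbb E\psi\le2^{-n}+7\cdot2^ne^{-L/128}\le8\cdot2^{-n}.
$$

To verify (1), it suffices to consider a message of reward $1$. Let $\delta=\|\bar y-p(\mu)\|_1$, and let $\bar x$ be the mean of $x$ under $\nu$.

If its statement $s$ is true with witness $\kappa$, then $\langle G(\kappa),s\rangle\ge L/4$. Hence
$$
\mathbb E_\nu[\psi]\ge8\bigl(\langle G(\kappa),\bar x\rangle/L-1/8\bigr)\ge1-8\delta/L .
$$

Suppose instead that $s$ is false. Under $\nu$, a coordinate with claim $p_j=\pm1$ differs from its claim with probability $|\bar y_j-p_j|/2$. So with probability at least $1-\delta/2$, the state agrees with all opened pairs. In that event $\xi$ is bad. Thus $\mathbb E_\nu[\psi]\ge1-\delta/2$.

*The reward.* The honest proof is always accepted. The number of nonzero entries of $s$ is binomial with parameters $L$ and $1/2$. It is below $L/4$ with probability at most $e^{-L/8}$.

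*Calibration.* Opened coins equal their claims. Given $\xi$ and the message, an unopened pair is uniform on the two values with product $\xi_i$. Each of its coins therefore has mean zero, as claimed.

Now consider $\mathbb E[(x_j-s_j)C(\mu)]$ for a polynomial-size test $C$. Given $x$ and $\kappa$, the message can be sampled from $s$ alone, up to negligible statistical distance: run the simulator, then choose each opened pair uniformly subject to its product. So, with negligible error, we may replace $C(\mu)$ by $C'(s)$. Here $C'$ is a randomized polynomial-size circuit with values in $[-1,1]$, defined on all statements.

The quantity $(x_j-s_j)C'(s)$ is a bounded, efficiently computable randomized function of $G(\kappa)$. Its expectation changes negligibly when $G(\kappa)$ is replaced by an independent uniform string $\tilde x$. It then equals
$$
\mathbb E\Bigl[\frac{x_j-\tilde x_j}2\;C'\Bigl(\frac{x+\tilde x}2\Bigr)\Bigr],
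$$
which is zero because $x$ and $\tilde x$ are exchangeable. ∎

**Proof of Theorem 4.1.** For $1\Rightarrow3$, combine Lemma 4.1 with Lemma 3.1, taking $B=8$, $\theta=1/2$ and $\gamma=1/4$. The implication $3\Rightarrow2$ is immediate.

For $2\Rightarrow1$, let $\epsilon=1/q(n)$ be as in Definition 2.2. For large $n$, the scheme $\boldsymbol a=b(f(X))$ has utility above $\mathrm{BayesOPT}_\epsilon$, so it is not $\epsilon$-persuasive. Some receiver $i$ therefore gains more than $\epsilon$ by best responding to its posterior given $\boldsymbol a$.

Let $\rho$ consist of the random bits of the sampler and the predictor, and define $F_n(\rho)=\boldsymbol a$. We check the hypothesis of Fact 4.3 with $\delta=\epsilon/8$. Suppose that polynomial-size circuits $A$ achieve distance at most $\epsilon/8$ for infinitely many $n$. Let $t(\boldsymbol a)$ be the statistical distance between $A(\boldsymbol a)$ and the law of $\rho$ given $\boldsymbol a$. For those $n$, we have $\mathbb E\,t(\boldsymbol a)\le\epsilon/8$.

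Receiver $i$ runs $A(\boldsymbol a)$ polynomially many times and computes the outcome $y$ from each output. With probability at least $1-\epsilon/8$, the empirical averages estimate $\mathbb E[v_i(a,Y)\mid\boldsymbol a]$ within $t(\boldsymbol a)+\epsilon/16$ for every action $a$. The receiver plays the action with the best estimate. Its expected loss relative to the Bayesian best response is at most
$$
2(\epsilon/8+\epsilon/16)+\epsilon/8=\epsilon/2 .
$$
Fixing its random bits gives a polynomial-size deviation that gains more than $\epsilon/2$ for infinitely many $n$. This contradicts Lemma 2.1. So Fact 4.3 applies, and one-way functions exist. ∎

## C Missing Proofs in Section 5

**Proof of Lemma 5.1.** This is Shen's protocol, with a bound on the degrees. Reduce $\zeta$ to a quantified Boolean formula with a CNF matrix. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by new innermost existential variables, and join these and the original in a cycle of implications.

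Write $\neg a$ as $1-a$, and write the matrix as the product over clauses of $1-\prod(1-\text{literal})$. This polynomial has degree at most $3$ in each variable. For a polynomial $F$ with restrictions $F_0,F_1$ to $a=0,1$, define
$$
\forall_aF=F_0F_1,\qquad \exists_aF=1-(1-F_0)(1-F_1),\qquad \mathrm{Lin}_aF=(1-a)F_0+aF_1 .
$$
Apply the quantifiers from the inside out, linearizing every free variable before each one. All intermediate polynomials have degree at most $3$ in each variable. Over any field, the last is the constant $\chi(\zeta)$.

The verifier removes one operator per round. It holds an assignment to the free variables and a claimed value for the current polynomial, initially $h$. In round $t$, let $g_t^*$ be the next inner polynomial as a function of the operator's variable, with the other variables set to their assigned values. The verifier checks that the operator applied to $g_t$ gives the claimed value at the current assignment. It then assigns $\rho_t$ to that variable and takes $g_t(\rho_t)$ as the new claim. At the end, it checks the claim against the matrix polynomial.

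Part 1 is immediate. If $h\neq\chi(\zeta)$ and the verifier accepts, then in some round a false claim is followed by a true one. In that round $g_t\ne g_t^*$ and $g_t(\rho_t)=g_t^*(\rho_t)$. Finally, add idle rounds with $g_t^*=0$ so that $T$ depends only on $n$. ∎

**Proof of Lemma 5.2.**

*Definition of the price.* Let $\Lambda_{t,g}(x)$ indicate that $g\ne g_t^*$ and $g(\rho_t)=g_t^*(\rho_t)$. Since $g_t^*$ does not depend on $\rho_t$, the average of $\Lambda_{t,g}$ over $\rho_t$ is at most $3/|\mathbb F|$.

Let $\Lambda_{t,g}^{(j)}$ be its average over the first $j$ bits of $\rho_t$, with all other bits fixed. If $i$ is the $j$-th bit of $\rho_t$, put $\Delta_{i,g}=\Lambda_{t,g}^{(j-1)}-\Lambda_{t,g}^{(j)}\in[-1,1]$. Then
$$
\Delta_{i,g}(x)+\Delta_{i,g}(x^i)=0,\qquad \sum_{i:\,t(i)=t}\Delta_{i,g}(x)\ge\Lambda_{t,g}(x)-\frac3{|\mathbb F|}. \tag{4}
$$
Define
$$
\psi(x,c,\lambda)=\begin{cases}4&\lambda=0,\\ 1+\Delta_{i,g}(x)&\lambda=(i,g),\\ 1+\mathbf 1[h=\chi(\zeta)]&\lambda=\langle h\rangle,\\ 1&\lambda\text{ spare}.\end{cases}
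$$
Each $\Delta_{i,g}$ has mean zero, so $\mathbb E\psi=1+4/K$. Note that $\psi\in[0,2]$ on all nonzero labels.

*The average price of a pool is at least its reward.* This is immediate for center, spare and guess pools, and follows from (4) for edges. On a proof pool, the sum of $\psi-1$ over its $\ell+1$ states is at least
$$
\mathbf 1[h=\chi(\zeta)]+\sum_{t=1}^T\Lambda_{t,g_t}(x)-\frac{3T}{|\mathbb F|}\ \ge\ 1-\frac14,
$$
by (4) and part 2 of Lemma 5.1.

*Verification of (1).* A distribution with the right mean need not be supported on the pool. To handle this, we give for each pool an affine function $A\le\psi$ on the whole cube that equals $\psi$ on the pool. Its linear coefficients will be at most $4$ in absolute value. Then
$$
\mathbb E_\nu[\psi]\ge A(\bar y)\ge A(p(\mu))-4\|\bar y-p(\mu)\|_1 .
$$
Since $A(p(\mu))$ is the average price of the pool, (1) follows.

A singleton or edge is a subcube of dimension at most one. Interpolate $\psi$ affinely in its free coordinate, if there is one. Then subtract $4$ for every other coordinate that disagrees with the subcube. Outside the pool, the result is at most $0$.

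For a proof or guess pool at $(x,c)$, take
$$
A(x',w')=4-\sum_{\lambda\ne0}\bigl(4-\psi(x,c,\lambda)\bigr)\mathbf 1[w'_\lambda\ne c_\lambda]-4\sum_j\mathbf 1[x'_j\ne x_j].
$$
Each indicator is affine on the cube. If $x'=x$ and $w'$ is within distance one of $c$, then $A=\psi$. Otherwise, either $x'\ne x$, or $w'$ differs from $c$ in at least two positions, each of which subtracts at least $2$. In both cases $A\le0\le\psi$.

*The reward.* Fix $(x,c)$ and sum the reward minus $1$ over the $K$ labels. The center contributes $3$, the honest proof pool contributes $3/4$, and the label $\langle1-\chi(\zeta)\rangle$ contributes $1/2$. So the expected reward is $1+17/(4K)$.

*Calibration.* The polynomial $g^*_{t(i)}$ does not depend on bit $i$. So if one endpoint of an edge names that edge, the other does too. Likewise, every state of an honest proof pool names that pool. Thus every message other than a guess has the uniform posterior on its pool, and its claim is exact.

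Given $(x,c)$, the guess message is sent with probability $1/K$. Its claim is correct except on the two coordinates $w_{\langle h\rangle}$. There the claim is $0$ and the true value is $c_{\langle h\rangle}(-1)^{h+\chi(\zeta)}$. The error against a test $C$ is therefore
$$
\frac1K\Bigl|\mathbb E_{\zeta,\rho,c}\bigl[c_{\langle h\rangle}(-1)^{\chi(\zeta)}\,C(\text{guess},\zeta,\rho,c)\bigr]\Bigr|.
$$
Fixing $\rho$ and $c$ bounds this by the correlation of a polynomial-size circuit with $(-1)^{\chi(\zeta)}$. ∎

**Proof of Lemma 5.3.** Put $\delta=\epsilon/8$. For $\phi=(\phi_1,\dots,\phi_N)$, define
$$
\mathcal L(\pi,\phi)=U(\pi)-\frac2\epsilon\sum_i\mathrm{Reg}_i(\pi,\phi_i).
$$
This is the expectation, over $X$ and $\boldsymbol a\sim\pi(\cdot\mid X)$, of the gain
$$
\Gamma_\phi(x,\boldsymbol a)=\mathbb E\Bigl[u(\boldsymbol a,Y)-\frac2\epsilon\sum_i\bigl(v_i(\phi_i(\boldsymbol a),Y)-v_i(a_i,Y)\bigr)\Bigm|X=x\Bigr].
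$$
The gains are $O(N/\epsilon)$ in absolute value.

For each $x$ in the support of $X$, run Hedge over the $m^N$ profiles. Let $\pi_t(\cdot\mid x)$ be its distribution after the gains $\Gamma_{\phi_1},\dots,\Gamma_{\phi_{t-1}}$, where now $\phi_t=(\phi_{t,i})_i$. Define $\phi_{t,i}(\boldsymbol a)$ to maximize, over $a\in\mathcal A_i$, a fixed deterministic approximation of
$$
\mathbb E[\pi_t(\boldsymbol a\mid X)\,v_i(a,Y)] \tag{5}
$$
with error at most $\epsilon\delta/(4Nm^N)$. Summing the errors over profiles and receivers gives $\mathcal L(\pi_t,\phi_t)\le\min_\phi\mathcal L(\pi_t,\phi)+\delta$.

After $T=O(N^3\log(2m)/\epsilon^4)$ rounds, every copy of Hedge has average regret at most $\delta$. Let $\bar\pi$ be the average of the $\pi_t$. For every scheme $\pi$,
$$
\frac1T\sum_t\mathcal L(\pi,\phi_t)\le\frac1T\sum_t\mathcal L(\pi_t,\phi_t)+\delta\le\min_\phi\mathcal L(\bar\pi,\phi)+2\delta. \tag{6}
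$$
Obedience is one choice of $\phi$, so the right side is at most $U(\bar\pi)+\epsilon/4$. This proves (2).

Next apply (6) to the scheme that always recommends best responses to the prior. Its regrets are nonpositive, so the left side is nonnegative. Hence
$$
\frac2\epsilon\sum_i\max_{\phi_i}\mathrm{Reg}_i(\bar\pi,\phi_i)\le1+2\delta\le2.
$$
Each maximum is nonnegative, so $\bar\pi$ is $\epsilon$-persuasive.

Finally, we bound the space. Suppose we can call $\phi_1,\dots,\phi_{t-1}$ as subroutines. Then (5) can be approximated to polynomially many bits in polynomial space, by enumerating profiles and the sampler's random bits. Polynomial precision suffices because each sum has at most $2^{\mathrm{poly}}$ terms, the exponents in Hedge are polynomially bounded, and every denominator is at least $2^{-\mathrm{poly}}$. Answer the subroutine calls recursively. The recursion has depth $T$, and every level uses the same polynomial amount of space. The same enumeration approximates $U(\bar\pi)$. ∎

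We use one more published result. It is obtained by applying Yao's XOR lemma to the multilinear extension of a hard function.

**Fact C.1** [Babai et al., 1993; see also Trevisan and Vadhan, 2007]. If $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$, there is a function $\chi\in\mathsf{PSPACE}$ with the following property. For every $c$, there are infinitely many $n$ at which every circuit of size $n^c$ has correlation at most $n^{-c}$ with $(-1)^{\chi(\zeta)}$, for uniform $\zeta$ of length $n$.

**Proof of Theorem 5.1.** For $1\Rightarrow3$, take $\chi$ from Fact C.1. Choose increasing lengths $n_1,n_2,\dots$ with $n_c$ hard for exponent $c$, and let $I$ be their set. Polynomial-size circuits then have negligible correlation with $(-1)^\chi$ on $I$. By randomized rounding, this includes circuits with values in $[-1,1]$.

Multiply the rewards and the price in Lemma 5.2 by $4(\ell+1)$. The claims have entries in $Q=\{0,\pm1,\pm(1-\frac2{\ell+1})\}$. Lemma 3.1 now applies with
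$$
R=B=16(\ell+1),\qquad \theta=4(\ell+1)\Bigl(1+\frac{33}{8K}\Bigr),\qquad \gamma=\frac1K .
$$
It gives the required elections and predictor. The implication $3\Rightarrow2$ is immediate.

For $2\Rightarrow1$, suppose that $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. Let $f$ be computationally calibrated on $I$ for an efficient family, and let $\epsilon=1/q(n)$ for any positive integer polynomial $q$. The functions $\phi_{t,i}$ of Lemma 5.3 have circuits of a common polynomial size, and so do their compositions with $b$. Apply (2) to the scheme $b(f(X))$ and bound each regret by Lemma 2.1. This gives
$$
U(f)\le\mathrm{BayesOPT}_\epsilon+\epsilon/4+\mathrm{negl}(n)\qquad(n\in I).
$$
So $f$ does not beat the benchmark on $I$. ∎

**Proof of Theorem 5.2.** Apply (2) to an optimal $0$-persuasive scheme. This gives
$$
\mathrm{BayesOPT}_0-\epsilon/4\le U(\bar\pi)\le\mathrm{BayesOPT}_\epsilon .
$$
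So $U(\bar\pi)\ge5/12$ in the first case and $U(\bar\pi)\le1/3$ in the second. Lemma 5.3 distinguishes these in polynomial space.

For hardness, let $\chi$ be $\mathsf{PSPACE}$-complete and let $\zeta$ be an instance. Modify the menu of Section 5 as follows. Hardwire $\zeta$ instead of drawing it from the coins. Delete the guess pools and the proof pools with $h=0$. Give the labels $\langle0\rangle$ and $\langle1\rangle$ singleton pools of reward $1$.

If $\chi(\zeta)=1$, use the same strategy, except that label $\langle0\rangle$ names its singleton. This strategy is exactly calibrated and has expected reward $1+15/(4K)$.

If $\chi(\zeta)=0$, use the same price, except that both labels $\langle h\rangle$ have price $1$. Every remaining proof pool has $h\ne\chi(\zeta)$, so its prices are unchanged. The proof of Lemma 5.2 shows that this is a $4$-price, and its mean is $1+3/K$.

Rescale as before, and apply Lemma 3.1 with $\theta=4(\ell+1)(1+\frac{27}{8K})$ and $\gamma=1/K$. The election has $\mathrm{BayesOPT}_0\ge1-2^{-n}$ if $\chi(\zeta)=1$. If $\chi(\zeta)=0$, it has $\mathrm{BayesOPT}_\epsilon\le2^{-n}+\mathrm{poly}\cdot\epsilon$ for every $\epsilon\ge0$. Taking $n\ge2$ and a sufficiently small inverse-polynomial $\epsilon$ gives the first hardness claim. Taking $\epsilon=0$ gives the second. ∎
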